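# A Short Proof of Asymptotic Linearity for the Calibration Error of Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Yadlowsky (2022) proposed a leave-one-out estimator of the $\ell_2$ calibration error of a heterogeneous treatment effect (HTE) model, and their main theorem states that it is asymptotically linear. In this paper, we give a short proof from one matrix identity and one elementary second-moment inequality, treating exact and estimated scores together. The argument also shows that one hypothesis of the theorem, a bias condition on the estimated scores, is insufficient as printed. We give counterexamples and replace that hypothesis by the necessary and sufficient one, strengthening none of the others. We then verify the corrected condition for doubly robust scores in randomized trials and observational studies.

## 1 Introduction

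Predicted treatment effects guide decisions best when they are calibrated, meaning that units with predicted effect $\delta$ have average effect $\delta$. Xu and Yadlowsky (2022) measure departures from calibration by the $\ell_2$ expected calibration error for predictors of treatment heterogeneity ($\ell_2$-ECETH). They estimate it from leave-one-out bin averages of scores, and base inference on a theorem that the estimator is asymptotically linear. Their proof treats exact scores first and estimated scores second. It bounds eight remainder terms, handles another by symmetry, and draws on results for histogram risk and $U$-statistics. We are not aware of another proof.

Several related statistics have been studied. Hsing and Carroll (1992) and Zhu and Ng (1995) analyze bins of consecutive order statistics in sliced inverse regression. Györfi and Walk (2015) and Sun et al. (2024) use Poissonization to obtain normal limits for fixed-partition estimators of, respectively, the second moment of a regression function and the calibration error of a classifier. Chatterjee and Barber (2026) pair neighboring predictions and prove a martingale central limit theorem under perfect calibration. These results concern observed responses, so score estimation error does not arise in them.

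The closest technique comes from econometrics, where leave-one-out estimators are written as quadratic forms with zero diagonal and studied conditionally on the design (Chao et al., 2012; Kline et al., 2020). We borrow this viewpoint. Our one lemma is a variant of the second-moment calculations in that literature, arranged so that only one of the two vectors needs bounded variances. We also keep Xu and Yadlowsky's use of the Beta law for bin widths.

In this paper, we expand the estimator once and bound three remainders, each in a few lines. The only outside fact we need, beyond elementary inequalities, is that Beta law. One qualification is necessary: **the theorem is false exactly as printed**, because of its bias condition on the scores (Section 3). We therefore prove an expansion under the remaining hypotheses alone. It yields asymptotic linearity, with the original influence function, in every case where those hypotheses hold and that conclusion is true. For exact scores, no correction is needed.

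## 2 Defining and Expanding the Estimator

Let $(X_i,W_i,Y_i)_{i=1}^n$ be i.i.d. covariates, binary treatments and outcomes. They are independent of a second sample $D_2$ used to fit nuisance parameters. For a fixed HTE model $\hat\tau$, put $\Delta_i=\hat\tau(X_i)$. The calibration function and the $\ell_2$-ECETH are

$$
\gamma(\delta)=\mathbb E[Y(1)-Y(0)\mid \Delta=\delta],\qquad \theta=\mathbb E[(\gamma(\Delta)-\Delta)^2].
$$

### 2.1 Scores and Bins

An exact score $\Gamma_i^*$ is a fixed function of $(X_i,W_i,Y_i)$ with $\mathbb E[\Gamma_i^*\mid\Delta_i]=\gamma(\Delta_i)$. The analyst uses an approximation $\hat\Gamma_i=\Gamma_i^*+e_i$.

Sort the observations by $\Delta_i$ and cut them into $K$ consecutive bins $I_1,\dots,I_K$ of prescribed sizes $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. These are the bins of the original proof; Remark 1 covers bins of equal width. For $i\in I_k$, let $\hat\gamma_{-i}$ be the average of $\hat\Gamma_j$ over $j\in I_k\setminus\{i\}$. The robust estimator is

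$$
\hat\theta=\frac1n\sum_{i=1}^n(\hat\Gamma_i-\Delta_i)(\hat\gamma_{-i}-\Delta_i).
$$

We have $\hat\gamma_{-i}=(A\hat\Gamma)_i$, where

$$
A_{ij}=\begin{cases}1/(|I_k|-1)&\text{if } i\ne j \text{ and both lie in } I_k,\\ 0&\text{otherwise.}\end{cases}
$$

We also write

$$
g_i=\gamma(\Delta_i),\qquad r_i=g_i-\Delta_i,\qquad \varepsilon_i=\Gamma_i^*-g_i .
$$

The corresponding vectors in $\mathbb R^n$ are $g,r,\varepsilon$, with the Euclidean inner product and norm.

### 2.2 Score Approximation Error

Xu and Yadlowsky impose the following conditions, where we have split their (b) into two parts.

- **(a)** The tuples $(X_i,\Delta_i,Y_i,W_i,e_i)$ are independent given $D_2$.
- **(b1)** $\sqrt n\,\mathbb E[(\Gamma_j^*+e_j+\Delta_j)e_i\mid D_2]=o_P(1)$.
- **(b2)** $\mathbb E[e_i^2\mid D_2]=o_P(1)$.

Under cross-fitting, the tuples are identically distributed given $D_2$. If they are not, our results hold with each moment given $D_2$ averaged over $i$. Condition (b1), in which the index $j$ is unspecified, is the one that must be replaced.

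### 2.3 $\ell_2$-ECETH Expansion

Without using (b1), Theorem 1 in Appendix A.1 shows that

$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+T_n+o_P(1),\tag{1}
$$

where

$$
\psi_i=r_i^2-\theta+2r_i\varepsilon_i,\qquad
T_n=2\sqrt n\,\mathbb E[r_ie_i\mid D_2]+\frac{\langle e,Ae\rangle}{\sqrt n}.\tag{2}
$$

Here $\psi_i$ is the influence function reached in the original proof. The exact replacement for (b1) is therefore $T_n=o_P(1)$.

A sufficient condition can be written in the style of (b1). Let $j$ be a *replicate* of $i$: it has $\Delta_j=\Delta_i$ and is an independent copy of observation $i$ given $(\Delta_i,D_2)$. Put $v_i=\operatorname{var}(e_i\mid\Delta_i,D_2)$. Corollary 1 in Appendix A.2 gives $T_n=o_P(1)$ under the following two conditions.

- **(b1′)** $\sqrt n\,\mathbb E[(\Gamma_j^*-\Delta_j)e_i\mid D_2]=o_P(1)$ and $\sqrt n\,\mathbb E[e_je_i\mid D_2]=o_P(1)$.
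- **(c)** For some constant $M$, $\sqrt n\,\mathbb E[v_i\mathbf 1\{v_i>M\}\mid D_2]=o_P(1)$.

Condition (c) holds if $v_i$ is bounded, or if $\sqrt n\,\mathbb E[e_i^2\mid D_2]=o_P(1)$.

## 3 Counterexamples

We give two examples in which $\sqrt n(\hat\theta-\theta)$ is not tight, so that no influence function exists. The first refutes the printed statement. The second shows that (c) cannot simply be dropped.

### 3.1 Example Schema

Let $\Delta=X$ be uniform on $[-1,1]$, and let $W$ be an independent fair coin. Set $\gamma(x)=|x|-1/2$, $Y(1)=(1+\gamma(X))/2$ and $Y(0)=(1-\gamma(X))/2$. The inverse propensity weighted score is

$$
\Gamma_i^*=2(2W_i-1)Y_i=g_i+\varepsilon_i,\qquad \varepsilon_i=2W_i-1 .
$$

Note that $\mathbb E[g_i]=\mathbb E[g_i\Delta_i]=0$ and $\mathbb E[g_i^2]=1/12$. With $K=\lfloor n^{3/4}\rfloor$, all of the original hypotheses on $\gamma$, $\Gamma^*$, $\Delta$ and $K$ hold. The errors below satisfy (a) and do not depend on $D_2$.

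### 3.2 Example Results

**Bias.** Take $e_i=n^{-1/3}(g_i-\varepsilon_i/12)$. Then

$$
\mathbb E[e_i]=\mathbb E[\Delta_ie_i]=\mathbb E[\Gamma_i^*e_i]=0,\qquad e_i^2\le n^{-2/3}.
$$

So (b2) holds, and (b1) holds for every pair $i,j$, equal or not. It even holds term by term, so changing the sign of $\Delta_j$ would not help. However, $\mathbb E[r_ie_i]=n^{-1/3}/12$ and $|\langle e,Ae\rangle|\le n^{1/3}$. Hence $T_n=n^{1/6}/6+o(1)$, and (1) diverges.

**Concentrated variance.** Take $e_i=n^{1/3}\varepsilon_i\mathbf 1\{\Delta_i\le-1+4/K\}$, so that $\mathbb E[e_i^2]=2n^{2/3}/K\to0$. Given the predictions and all other observations, $e_i$ has mean zero. The expectations in (b1) and (b1′) therefore vanish for any $j\ne i$, including a replicate or a member of the same bin.

Here $T_n=n^{1/6}Q_n$, where $Q_n=n^{-2/3}\langle e,Ae\rangle$. The number of predictions in $[-1,-1+4/K]$ is binomial with mean $2n/K\to\infty$. With probability tending to one, this interval thus contains the whole first bin, which then contributes

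$$
Q_n'=\frac{(\sum_{i\in I_1}\varepsilon_i)^2-|I_1|}{|I_1|-1}
$$

to $Q_n$. Given the predictions, $Q_n'$ is independent of the other bins' contributions, and its law converges to the continuous law of $\chi_1^2-1$. For every $t>0$, it follows that

$$
\mathbb P(|T_n|\le t)\le o(1)+\sup_a\mathbb P(|Q_n'-a|\le tn^{-1/6})\to0 .
$$

Again (1) is not tight.

## 4 Discussion

The proof is short for two reasons. Conditioning on the predictions makes $A$ a fixed symmetric contraction, so population bin averages never need to be introduced. A single inequality then controls both the sampling noise and its interaction with the score error.

Two limitations are shared with the original theorem. If the model is perfectly calibrated, then $\psi_i=0$ and asymptotic linearity says only that $\hat\theta=o_P(n^{-1/2})$. Also, the result covers an average of a fixed number of fold-wise estimators, but not the variant that pools cross-fit scores before binning.

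## A PROOFS

### A.1 Asymptotic Linearity

**Theorem 1.** *In the setting of Section 2, suppose that:*

- *$\gamma$ is $L$-Lipschitz and $\operatorname{var}(\Gamma_i^*\mid\Delta_i)\le C$;*
- *$\Delta_i$ takes values in $[-B,B]$ and has a density at least $1/C$ there;*
- *$\sqrt n/K\to0$ and $K/n\to0$;*
- *conditions (a) and (b2) hold.*

*Then $\mathbb E[\psi_i]=0$, $\mathbb E[\psi_i^2]<\infty$, and the expansion (1) holds. In particular,*

$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_P(1)\tag{3}
$$

*if and only if $T_n=o_P(1)$.*

The proof uses the following inequality, in which $\xi_i$ and $x_i$ may be dependent.

**Lemma 1.** *Let $A$ be a fixed symmetric matrix with zero diagonal. Let $(\xi_i,x_i)_{i=1}^n$ be independent square-integrable pairs with $\mathbb E[\xi_i]=0$ and $\mathbb E[\xi_i^2]\le M$. Then*

$$
\mathbb E\langle \xi,Ax\rangle^2\le 2M\,\mathbb E\|Ax\|^2 .
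$$

*Proof.* Put $Z_i=\xi_i(Ax)_i$ and $c_i=\operatorname{cov}(\xi_i,x_i)$. The two factors of $Z_i$ are independent, so $\sum_i\mathbb E[Z_i^2]\le M\,\mathbb E\|Ax\|^2$. For $i\ne j$,

$$
\mathbb E[Z_iZ_j]=\sum_{k\ne i,\ l\ne j}A_{ik}A_{jl}\,\mathbb E[\xi_i\xi_jx_kx_l]=A_{ij}^2c_ic_j,
$$

because unless $l=i$ and $k=j$, one of $\xi_i,\xi_j$ is independent of the other three factors. Since $2c_ic_j\le c_i^2+c_j^2$ and $c_j^2\le M\operatorname{var}(x_j)$,

$$
\sum_{i\ne j}\mathbb E[Z_iZ_j]\le M\sum_{i,j}A_{ij}^2\operatorname{var}(x_j)=M\sum_i\operatorname{var}\big((Ax)_i\big)\le M\,\mathbb E\|Ax\|^2 .\qquad\blacksquare
$$

*Proof of Theorem 1.* The $r_i$ are bounded by a constant $\rho$, and $\mathbb E[\varepsilon_i\mid\Delta_i]=0$ and $\mathbb E[\varepsilon_i^2\mid\Delta_i]\le C$. This gives the claims about $\psi_i$.

Put $S_n=\mathbb E[\|e\|^2\mid D_2]$, which is $o_P(n)$ by (b2). We may assume that $S_n<\infty$ and that every bin has at least two points. The matrix $A$ is symmetric and nonnegative, with zero diagonal and unit row sums. Jensen's inequality and a direct count give

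$$
\|Ax\|\le\|x\|\ \text{ for all } x,\qquad \sum_{i,j}A_{ij}^2=\sum_{k=1}^K\frac{|I_k|}{|I_k|-1}\le2K.\tag{4}
$$

With $u=\varepsilon+e$, the estimator is $n\hat\theta=\langle r+u,\ r+Au+(Ag-g)\rangle$. Expanding and using the symmetry of $A$,

$$
\begin{aligned}
n(\hat\theta-\theta)={}&\sum_{i=1}^n\psi_i+2\langle r,e\rangle+\langle e,Ae\rangle\\
&+\underbrace{\langle u,Ar-r\rangle+\langle r+u,Ag-g\rangle}_{R_1}+\underbrace{\langle\varepsilon,A(\varepsilon+2e)\rangle}_{R_2}.
\end{aligned}\tag{5}
$$

By (a), $\operatorname{var}(\langle r,e\rangle\mid D_2)\le\rho^2S_n$. Chebyshev's inequality given $D_2$ then yields

$$
\langle r,e\rangle=n\,\mathbb E[r_ie_i\mid D_2]+o_P(\sqrt n).
$$

It remains to show that $R_1$ and $R_2$ are $o_P(\sqrt n)$.

**Step 1: Binning error.** Let $w_i$ be the range of the predictions in the bin of $i$. By the Lipschitz condition, the $i$th entries of $Ag-g$ and $Ar-r$ are at most $(L+1)w_i$ in absolute value. By Cauchy–Schwarz, and since $\|r\|$, $\|\varepsilon\|$ and $\|e\|$ are $O_P(\sqrt n)$,

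$$
|R_1|\le(L+1)\,\|w\|\,(\|r\|+2\|u\|)=\|w\|\cdot O_P(\sqrt n).
$$

Let $F$ be the distribution function of $\Delta_i$. The $U_i=F(\Delta_i)$ are i.i.d. uniform, and $|\Delta_i-\Delta_j|\le C|U_i-U_j|$. The range of $m$ consecutive uniform order statistics has the $\mathrm{Beta}(m-1,n-m+2)$ law (David and Nagaraja, 2003, Chapter 2). For a bin of size $m\le 2n/K$, its second moment is

$$
\frac{(m-1)m}{(n+1)(n+2)}\le\frac4{K^2}.
$$

Thus $\mathbb E\|w\|^2\le4C^2n/K^2\to0$, and $R_1=o_P(\sqrt n)$.

**Step 2: Noise.** Condition on $\mathcal F=\sigma(D_2,\Delta_1,\dots,\Delta_n)$, which fixes $A$. By (a), the pairs $(\varepsilon_i,e_i)$ remain independent, and each $\varepsilon_i$ has mean zero and variance at most $C$. By (4), $\mathbb E[\|A\varepsilon\|^2\mid\mathcal F]\le2CK$ and $\|Ae\|\le\|e\|$. Apply Lemma 1 with $\xi=\varepsilon$ and $x=\varepsilon+2e$, and then average over the predictions:

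$$
\mathbb E[R_2^2\mid D_2]\le2C\,\mathbb E\big[2\|A\varepsilon\|^2+8\|Ae\|^2\,\big|\, D_2\big]\le8C^2K+16CS_n=o_P(n).
$$

Markov's inequality given $D_2$ yields $R_2=o_P(\sqrt n)$. Dividing (5) by $\sqrt n$ proves (1). $\blacksquare$

**Remark 1 (Equal-width bins).** For bins of equal width, $w_i\le2B/K$ and no density assumption is needed. The same proof applies on the $\mathcal F$-measurable event that no bin contains exactly one point, which is the event on which $\hat\theta$ is defined.

**Remark 2 (Fewer bins).** If $\mathbb E[e_i^2\mid D_2]=O_P(n^{-1/2})$, then $\sqrt n/K\to0$ can be weakened to $n^{1/4}/K\to0$. This admits the rule $K\propto n^{2/5}$ used in Xu and Yadlowsky's simulations. Only Step 1 changes. Now $\|w\|=o_P(n^{1/4})$, and with $h=(A-I)(r+g)$,

$$
R_1=-\tfrac12\sum_{i,j}A_{ij}(r_i-r_j)(g_i-g_j)+\langle\varepsilon,h\rangle+\langle e,h\rangle,\qquad \|h\|\le(2L+1)\|w\|.
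$$

The first term is $O(\|w\|^2)$. The second has second moment at most $C\|h\|^2$ given $\mathcal F$. The third is bounded by $\|e\|\|h\|$, where $\|e\|=O_P(n^{1/4})$. Each is $o_P(\sqrt n)$.

### A.2 Approximation Error

For exact scores, $T_n=0$. For estimated scores, one more use of Lemma 1 controls $T_n$.

**Corollary 1.** *Under the hypotheses of Theorem 1, conditions (b1′) and (c) imply (3).*

*Proof.* Put $b_i=\mathbb E[e_i\mid\Delta_i,D_2]$. By the definition of a replicate, (b1′) says that

$$
\mathbb E[r_ie_i\mid D_2]=o_P(n^{-1/2}),\qquad \mathbb E[b_i^2\mid D_2]=o_P(n^{-1/2}).\tag{6}
$$

The first relation handles the first term of $T_n$. For the second term, let $\xi_i=(e_i-b_i)\mathbf 1\{v_i\le M\}$ and $z=e-\xi$, so that

$$
\langle e,Ae\rangle=\langle z,Az\rangle+\langle\xi,A(e+z)\rangle .
$$

Since $\mathbb E[z_i^2\mid\mathcal F]=b_i^2+v_i\mathbf 1\{v_i>M\}$, (6) and (c) give $\mathbb E[\|z\|^2\mid D_2]=o_P(\sqrt n)$. Hence $|\langle z,Az\rangle|\le\|z\|^2=o_P(\sqrt n)$. By Lemma 1 given $\mathcal F$, together with (4),

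$$
\mathbb E[\langle\xi,A(e+z)\rangle^2\mid D_2]\le2M\,\mathbb E[\|e+z\|^2\mid D_2]=o_P(n).
$$

So $T_n=o_P(1)$. $\blacksquare$

In particular, the printed theorem is true if (b1) is required for all $i,j$ with each of its three products in absolute value. Taking $j\ne i$ gives $\mathbb E[|e_i|\mid D_2]=o_P(n^{-1/2})$, because $\mathbb E|\Delta_j|>0$. Taking $j=i$ gives $\mathbb E[e_i^2\mid D_2]=o_P(n^{-1/2})$. Together these imply (6) and (c).

Finally, we check the conditions for the augmented inverse propensity weighted score, using the standard product form of its bias (Chernozhukov et al., 2018). Assume unconfoundedness, and let $\pi(x)=\mathbb P(W=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,W=a]$. The exact score is

$$
\Gamma^*=\mu_1-\mu_0+\frac{W}{\pi}(Y-\mu_1)-\frac{1-W}{1-\pi}(Y-\mu_0).
$$

The score $\hat\Gamma$ substitutes estimates $\hat\pi,\hat\mu_0,\hat\mu_1$ fitted on $D_2$, so (a) holds. Suppose that $\pi$ and $\hat\pi$ are bounded away from $0$ and $1$, and that $\operatorname{var}(Y\mid X,W)$ is bounded. Put $d_\pi=|\hat\pi-\pi|$ and $d_\mu=\max_a|\hat\mu_a-\mu_a|$. The treated arm contributes

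$$
(\hat\mu_1-\mu_1)\Big(1-\frac W{\hat\pi}\Big)+W(Y-\mu_1)\Big(\frac1{\hat\pi}-\frac1\pi\Big)
$$

to the error, and the control arm is analogous. Hence, up to constants,

$$
|\mathbb E[e_i\mid X_i,D_2]|\lesssim d_\mu(X_i)\,d_\pi(X_i),\qquad \mathbb E[e_i^2\mid X_i,D_2]\lesssim d_\mu(X_i)^2+d_\pi(X_i)^2 .
$$

Suppose that the $L^2$ norms of $d_\mu$ and $d_\pi$ are $o_P(1)$ and that their product is $o_P(n^{-1/2})$. Then (b2) holds, and $\mathbb E[|b_i|\mid D_2]=o_P(n^{-1/2})$, which gives the first half of (6). The second half of (6) and condition (c) hold in either of two cases.

1. **Both norms are $o_P(n^{-1/4})$.** This is the regime considered by Xu and Yadlowsky. Here $\mathbb E[b_i^2+v_i\mid D_2]=\mathbb E[e_i^2\mid D_2]=o_P(n^{-1/2})$.
2. **$d_\mu$ is bounded by a constant.** Here $b_i$ and $v_i$ are bounded, so (c) holds and $b_i^2\lesssim|b_i|$.

In a randomized trial with known assignment probability, $d_\pi=0$. The second case then covers every consistent outcome model with bounded error, however slowly it converges.
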